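# Bilinear Stationarity Is CLS-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a stationary point of a bilinear function $cx+dy+xQy$ on the unit box is shown to be complete for CLS, the complexity class of smooth constrained local optimization. The point sought need not be a vertex or a local minimum. Consequences include: (i) CLS-hardness of finding a stationary point of Mangasarian's parametric program for misclassification minimization, (ii) CLS-completeness of mixed Nash equilibrium in network coordination games, a problem posed in 2011, even on bipartite networks with two actions per player, and (iii) the same conclusion for congestion games with linear latencies.

## 1 Introduction

Mangasarian [14] wrote the problem of minimizing the number of points misclassified by a plane as a linear program with equilibrium constraints. The associated penalty problem has uninformative stationary points, so he replaced it by a parametric bilinear program. He proved that alternating between two linear programs reaches a stationary point in finitely many steps [14, Theorem 4.3]. We ask whether this, or any other method, can reach one in polynomial time.

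The relevant class is CLS, introduced by Daskalakis and Papadimitriou [4]. It equals PPAD $\cap$ PLS, and finding an approximate Karush-Kuhn-Tucker point of a general smooth function on a box is complete for it [6]. It contains intractable problems under cryptographic assumptions [12]. We prove that bilinear programs already have this full difficulty when each of the two linear programs is solved by evaluating step functions.

Earlier results leave this case open. Finding a stationary *vertex* of a multilinear quadratic on a box is PLS-complete [15], but that says nothing about methods which may return fractional points. Babichenko and Rubinstein [1] proved CLS-completeness for multilinear polynomials of degree five. Fearnley, Goldberg, Hollender and Savani [7] reached degree two, using squared terms to hold variables in the interior of the box. Hollender, Maystre and Nagarajan [11] removed the squares at the price of passing to a min-max problem. Second-order stationarity has recently been shown to be PLS-hard [13]. Minimization in degree two without squares is the mixed equilibrium problem for two-action network coordination games. The complexity of these games was left open in [3, 4] and, to our knowledge, has remained so.

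Our construction digs a steep trench along each path of a combinatorial instance, as in [12, 6]. It also uses three familiar devices: rapidly decreasing gate weights [15], quadratic functions with exponentially long monotone paths [10], and reversible computation by writing and erasing [2]. The new ingredient is a bilinear circuit that can exert a large force, yet switches itself off before its inputs have to move. This takes the place of the squared terms.

Section 2 states the main result (Theorem 2.1) and derives its consequences. Section 3 builds a bilinear function with long ascending paths. Section 4 adds the circuits and locates all stationary points (Theorem 4.4). Section 5 concludes.

Our notation is as follows. The scalar product of $x$ and $y$ is $xy$, and $e$ is a vector of ones. All data are rational and written in binary. A *literal* of a variable $x\in[0,1]$ is $x$ or $1-x$. For these two literals $\lambda$, the symbol $\partial_\lambda P$ denotes $\partial P/\partial x$ and $-\partial P/\partial x$ respectively.

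## 2 Bilinear Programs on a Box (BPB) and Misclassification Minimization

Consider the program

$$\min_{x,y\in[0,1]^n}\ P(x,y):=cx+dy+xQy. \tag{1}$$

A feasible point is *stationary* if no feasible direction has a negative directional derivative. On a box this means that for every literal $\lambda$,

$$\partial_\lambda P>0\ \Rightarrow\ \lambda=0,\qquad \partial_\lambda P<0\ \Rightarrow\ \lambda=1. \tag{2}$$

**Theorem 2.1** *Complexity of BPB.* Finding a stationary point of (1) is CLS-complete.

Membership is known. A vertex that cannot be improved by changing one coordinate satisfies (2), which places the problem in PLS. The stationary points are the fixed points of the piecewise linear projected gradient map, which places it in PPAD [5]. Hence it is in CLS [6]. Hardness is proved in Sections 3 and 4.

Let the rows of $A$ and $B$ be the points of two classes of equal size, with repetitions allowed. A plane with normal $w$ and offset $\gamma$ has the residual vector

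$$a(w,\gamma):=(e+e\gamma-Aw,\ \ e-e\gamma+Bw).$$

Up to a positive factor, the parametric program of [14, (41)] is

$$\min_{w,\gamma,u,r}\ \{\,eu-r\,a(w,\gamma)\ \mid\ u\ge a(w,\gamma),\ u\ge0,\ 0\le r\le e,\ er\le\delta\,\}. \tag{3}$$

**Proposition 2.2** *Hardness of Parametric Misclassification Minimization.* Finding a stationary point of (3) is CLS-hard.

**Proof** Scale (1) so that the absolute values of its coefficients sum to at most $1/4$. Let $w=(x,t)$, $\delta=n$ and $h_j=d_jt+(Q^Tx)_j$. Choose points with the following residuals. Each class has $30n^2+2n$ points.

| Group | Class | Residual | Number of points |
|---|---|---|---|
| I | $A$ | $1+\gamma-2t$ | $20n^2$ |
| II | $A$ | $1+\gamma+t$ | $10n^2$ |
| III | $A$ | $1+\gamma+2t+cx/n$ | $n$ |
| IV | $A$ | $1+\gamma+2t+cx/n+h_j$ | one for each $j$ |
| V | $B$ | $1-\gamma-x_i$ and $1-\gamma+x_i-t$ | $n+1$ of each, for each $i$ |
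| VI | $B$ | $1-\gamma$ | $28n^2$ |

At a stationary point of (3), $r$ maximizes $ra$, and $(w,\gamma)$ minimizes $\sum_i(\max\{a_i,0\}-r_ia_i)$. Thus

$$\sum_i\mu_i\nabla a_i=0,\qquad \mu_i=\vartheta_i-r_i, \tag{4}$$

where $\vartheta_i\in[0,1]$ is $1$ if $a_i>0$ and $0$ if $a_i<0$. The total of $\mu$ over a set of points is at least the number of its positive residuals minus $n$, and at most the number of its nonnegative residuals.

The $t$-component of (4) gives $|2\mu_{\rm I}-\mu_{\rm II}|\le8n^2$ for the group totals. Hence $\mu_{\rm I}\le9n^2$, and the total over $A$ is at most $21n^2$.

By the $\gamma$-component, the totals over $A$ and $B$ agree. If $\gamma<1$, the total over $B$ is at least $27n^2$. If $\gamma>1$, it is at most $4n^2$, whereas group I or II has positive residuals and the total over $A$ is at least $9n^2$. So $\gamma=1$.

If $t<1$, then $\mu_{\rm I}\ge19n^2$. If $t>1$, then $\mu_{\rm I}\le0$ and $\mu_{\rm II}\ge9n^2$. Both are impossible, so $t=1$. Groups III and IV contribute at most $1/2$ in absolute value to the $x_i$-component. If $x_i\notin[0,1]$, group V contributes at least $1$ in absolute value. So $x\in[0,1]^n$.

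The residuals in III and IV now exceed $3$, and no others do. Therefore $r$ is supported on these groups and $er=n$. Comparison with the $n$ points of III shows that the $j$th point of IV has $r_j=1$ if $h_j>0$, and $r_j=0$ if $h_j<0$. Thus $y_j:=1-r_j$ satisfies (2).

Finally, the $x_i$-component of (4) reads $c_i+(Qy)_i=\mu'-\mu''$. Here $\mu',\mu''\ge0$ come from group V and vanish unless $x_i=0$ and $x_i=1$ respectively. Hence $(x,y)$ is stationary for (1), and Theorem 2.1 applies. □

In a network coordination game, the two ends of each edge receive the same payoff from that edge. Each player chooses one action and collects the sum over incident edges.

**Corollary 2.3** *Mixed Equilibria.* Finding a mixed Nash equilibrium is CLS-complete for:

(i) network coordination games on bipartite graphs with two actions per player;

(ii) congestion games with linear latencies, two strategies per player, and each resource available to at most two players.

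**Proof** With two actions, both kinds of game have a multilinear quadratic potential whose stationary points are the mixed equilibria. Membership follows as for (1). For hardness, take one player for each variable of (1), with its literals as action probabilities.

For (i), distribute the terms of $-P$ among the edges of the complete bipartite graph.

For (ii), write $P$ as an affine function plus terms $q\lambda\lambda'$ with $q>0$. For each term, give the strategies $\lambda$ and $\lambda'$ a common resource whose latency is $q$ times its load. A player's expected cost difference then equals the corresponding partial derivative of $P$ plus a constant. One private resource removes that constant.

In both games the equilibrium conditions are (2). □

## 3 Ascending Paths of a Bilinear Function

From here on, the letters of Section 2 are free for other uses. We divide variables into *left* and *right*, and only ever multiply a left variable by a right one.

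We reduce from End-of-Potential-Line [8], which is complete for PPAD $\cap$ PLS by [9]. An instance consists of circuits $S,R$ mapping bit strings to bit strings of the same length, and a circuit $V$ with nonnegative integer values. They satisfy $R(0)=0\ne S(0)$ and $V(0)=0$. A solution is a string $a$ for which one of the following holds:

- $R(S(a))\ne a$;
- $S(R(a))\ne a$ and $a\ne0$;
- $S(a)\ne a$, $R(S(a))=a$ and $V(S(a))\le V(a)$.

**Lemma 3.1** *Normal Form.* The following problem is CLS-hard. Circuits describe a set of nodes in $\{0,1\}^n$, $n\ge2$, arranged in disjoint directed paths. They give the predecessor and the successor $v^+$ of each node $v$ when these exist. They also give an integer time $0\le\tau(v)<2^n$ with $\tau(v^+)=\tau(v)+1$. The string $e$ is the only node of time $0$, and it has a successor. Find an *end*, meaning a node with no successor, or a node other than $e$ with no predecessor.

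**Proof** Add $1$ to $V(a)$ for all $a\ne0$, which creates no new solution. Discard strings with $S(a)=R(a)=a$. Draw an arc from $a$ to $S(a)$ when $R(S(a))=a$ and $V(S(a))>V(a)$. A remaining string with no outgoing arc is a solution, so we may assume that $0$ has such an arc. If a remaining $a\ne0$ has no incoming arc, then $a$ or $R(a)$ is a solution.

Replace each $a$ by the node $(a,V(a))$. Subdivide its outgoing arc by the nodes $(a,\tau)$ with $V(a)<\tau<V(S(a))$. Finally, complement the bits of every node name. □

Put $H=n+3$ and $T=2H$. Each *base variable* $x$ in the following table has a rank and an affine *rest value* $\rho_x$. Here $\pi_k:=u^k_1-u^k_2+u^k_3$ for $0\le k<n$, and $\pi_n:=0$.

| Rank | Variables | Rest value |
|---|---|---|
| $0$ | clock bits $c_1,\dots,c_H$ | $d_1$ |
| $0$ | clock bits $c_{H+1},\dots,c_T$ | $d_2$ |
| $1$ | $d_1,d_2$ and the $n$ bits of register $X^1$ | $\pi_0$ |
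| $1$ | the $n$ bits of register $X^0$ | $1-\pi_0$ |
| $k+2$, for $0\le k<n$ | counter bits $u^k_1,u^k_2,u^k_3$ | $\pi_{k+1}$ |

Variables of even rank are left, and the others are right. Those of positive rank are the *data bits*, and they form a vector $b$. All these variables range over $[0,1]$. With $\nu$ the number of base variables, define

$$W_r:=2(8\nu)^r,\qquad P_0:=\sum_x W_{{\rm rank}(x)}\,x(1-2\rho_x),\qquad \beta:=4W_{n+1}.$$

For $x$ of rank $r$, the derivative $\partial_xP_0$ differs from $W_r(1-2\rho_x)$ by at most $W_r/4$. Hence, throughout the box,

$$|\partial_xP_0|\le\beta,\qquad \rho_x\le\tfrac18\Rightarrow\partial_xP_0\ge1,\qquad \rho_x\ge\tfrac78\Rightarrow\partial_xP_0\le-1. \tag{5}$$

Let $b^0$ be the data vector with $X^0=e$ and all other bits zero. At $b=b^0$, $c=0$, every variable equals its rest value.

A *phase* is an integer modulo $2T$. For $1\le j\le T$, define the literals

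$$\xi_j=c_j,\quad \xi_{j+T}=1-c_j,\qquad \chi_j=1-\rho_{c_j},\quad \chi_{j+T}=\rho_{c_j}.$$

Raising $\xi_1,\xi_2,\dots$ in turn takes the clock around a cycle. By (5),

$$\chi_p\ge\tfrac78\ \Rightarrow\ \partial_{\xi_p}P_0\ge1. \tag{6}$$

We next assign data vectors to the paths of Lemma 3.1. Let $J(0),J(1),\dots$ repeat the list $000,100,110,111,011,001$. If $u^k=J(r)$, then $\pi_k=r\bmod2$. Passing from $J(r)$ to $J(r+1)$ changes one bit, whose old value is $\lfloor r/3\rfloor\bmod2$. The counter *shows* $t$ if $u^k=J(\lfloor t/3^k\rfloor)$ for all $k$.

Each node $v$ that has a successor has a *round* of $T$ *steps* $(v,1),\dots,(v,T)$. Put $t=\tau(v)$ and $t'=\max\{t-1,0\}$, and read bit values and register indices modulo $2$. The round begins with the counter showing $t'$ and with

$$d_1=t,\qquad d_2=t',\qquad X^t=v,\qquad X^{t+1}=0.$$

The following steps act on the data. All others leave the data alone.

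| Step $j$ | Action |
|---|---|
| $3$ | $d_2:=t$ |
| $4+k$, for $0\le k<n$ | $u^k:=J(\lfloor t/3^k\rfloor)$ |
| $H+1$ | $X^{t+1}:=v^+$ |
| $H+2$ | $d_1:=t+1$ |
| $H+4$ | $X^t:=0$ |

The round ends with the data on which the round of $v^+$, if there is one, begins. In that case $(v^+,1)$ is the step following $(v,T)$. The *serial number* of $(v,j)$ is $tT+j$, and its phase is this number modulo $2T$. The *first step* is $\sigma_1=(e,1)$, whose data vector is $b^0$.

A step *keeps* a data literal that is $1$ both before and after it. It *makes* a literal that is $0$ before and $1$ after. A possibly fractional vector $b$ *fits* a step if every literal kept by the step equals $1$ in $b$.

For the phase of $(v,j)$, call $X^t$ the *key* if $j\le H+2$, and call $X^{t+1}$ the key otherwise. This choice depends only on the phase. During the step the key holds $v$ or $v^+$ respectively, and we say that this string *names* the step. For a given phase, a string names at most one step, and that step can be computed in polynomial time.

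**Lemma 3.2** *Properties of Steps.* Let $b$ fit a step $\sigma$ of phase $p$.

(i) $\sigma$ keeps $\chi_p$ and $\chi_{p+1}$. It also keeps $\chi_{p-1}$ unless $\sigma=\sigma_1$.

(ii) Every literal $\lambda$ made by $\sigma$ has $\partial_\lambda P_0\ge1$.

(iii) $\sigma$ does not change the keys of phases $p-1,p,p+1$. The key of $p$ names $\sigma$. The key of $p\pm1$ names the corresponding neighbor of $\sigma$ if it exists, and otherwise names no step. In particular, $b$ fits no other step of these phases.

(iv) If $\sigma$ changes a bit, then it has both neighbors, neither neighbor changes that bit, and none of the three steps has phase $1$.

**Proof** (i) For $1\le i\le T$, the literal $\chi_{tT+i}$ asserts that $d_1=t$ if $i\le H$, and that $d_2=t$ otherwise. We have $d_1=t$ during steps $1,\dots,H+1$, and $d_1=t+1$ during step $T$. We have $d_2=t$ during steps $H,\dots,T$, and $d_2=t-1$ during step $1$ if $t>0$. These cover all the required cases.

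(ii) When $u^k$ changes, $u^{k+1}$ still equals $J(\lfloor(t-1)/3^{k+1}\rfloor)$. So the old value of the changed bit is $\pi_{k+1}$. When $d_2$ changes, $\pi_0=t-1$, and during the last three actions $\pi_0=t$. In every case the old value of a changed bit is its rest value, and this rest value depends only on unchanged bits. Apply (5).

(iii) The registers change only at steps $H+1$ and $H+4$, and the key switches between steps $H+2$ and $H+3$. At step $1$ the preceding phase has key content $v$. At step $T$ the following phase has key content $v^+$. The assertions follow.

(iv) Changes occur only for $3\le j\le T-1$, and different actions of a round concern different bits. □

## 4 A BPB Whose Stationary Points Are Ends of Paths

Put $\varepsilon=1/(16\cdot2^nT)$ and $L=8\beta$. For each phase define the following affine functions of the clock:

$$\Delta_p:=\sum_{j=2}^{T-1}\xi_{p+j},\qquad \ell_p:=L\Delta_p-\xi_p+(1+4\varepsilon)\xi_{p+1}-2\varepsilon. \tag{7}$$

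Along the clock cycle, $\ell_p$ falls from $-2\varepsilon$ to $-1-2\varepsilon$ as $\xi_p$ rises. It then climbs to $2\varepsilon$ as $\xi_{p+1}$ rises. Multiples of these functions will form the trench. Call phase $p$ *open* if $\ell_p\le\varepsilon$.

**Lemma 4.1** *Open Phases.* If $p$ is open, then $\xi_{p-1}\ge3/4$. Any two distinct open phases are consecutive.

**Proof** If $p$ is open, then $L\Delta_p\le2$, so $\xi_{p+j}\le1/4$ for $2\le j\le T-1$. The case $j=T-1$ gives the first assertion. Applying that assertion to $p+r$ shows that $p+r$ is not open for $3\le r\le T$.

Suppose that $p$ and $p+2$ are open, and put $f=1-\xi_{p+1}$ and $h=\xi_{p+2}$. Then (7) gives $2f\ge Lh+\varepsilon$ and $Lf\le h+3\varepsilon$. These are incompatible because $L\ge8$. □

We now describe the circuits. A *network* is an ordered list of variables called *gates*. Each gate has a nonempty list of *inputs*. An input is either a data literal, which the gate is said to *read*, or a possibly empty sum of earlier gates.

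Given $b$, call a literal *true* if it exceeds $1/2$. Call a sum true if one of its members is true, and a gate true if all its inputs are true. Truth depends only on $b$, and not on the numerical values of the gates. Our networks will be *exclusive*: for no $b$ does a sum have two true members, counting repetitions.

For each phase $p$ there is a *regular unit*, which *serves* the steps of phase $p$ other than $\sigma_1$. Take a polynomial-size Boolean circuit of two-input operations that computes the following from the key:

- the binary digits of the serial number of the named step;
- for every data literal $\lambda$, the flags "keeps $\lambda$" and "makes $\lambda$".

All these results are zero if the key names no step served by the unit. The network of the unit has six parts.

1. A *root* gate reads $\chi_{p-1}$.
2. For each literal of each key bit, a gate has that literal and the root as inputs.
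3. Each wire of the Boolean circuit is represented by two sums, its *rails*, for the values $0$ and $1$. Part 2 supplies the input rails. An operation on two wires gets four gates, one for each pair of their rails. Each rail of its result sums the gates that yield that value. We identify a flag or digit with its rail for $1$.
4. For each data literal $\lambda$, a *test* gate has inputs $\lambda$ and "keeps $\lambda$".
5. An *acceptance* gate has one input for each data bit. It is the sum of the two tests and the two "makes" flags of that bit.
6. For each digit and each flag "makes $\lambda$", an *output* gate has that item and the acceptance gate as inputs. An output of the second kind is the *writer* of $\lambda$.

By induction, a true rail gives the correct value of its wire for every key string consistent with the true literals. At least one such string exists, so the network is exclusive. The outputs *belonging to* a step are those of its nonzero digits, together with the writers of the literals it makes.

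One *special unit*, of phase $1$, serves $\sigma_1$. For each literal equal to $1$ in $b^0$ it has a test gate with that literal as its only input. Its acceptance gate has all these tests as inputs. Its single output, for the digit $2^0$, has the acceptance gate as input. We regard this unit as having an empty key that always names $\sigma_1$.

By construction and Lemma 3.2(i),(iii), every unit has the following property.

> (N) If its key is a 0–1 string naming a step $\sigma$ that it serves, then its true gates read only literals kept by $\sigma$, and its true outputs belong to $\sigma$. If also $b$ fits $\sigma$, then all outputs belonging to $\sigma$ are true.

A gate reads at most one literal. Place such a gate on the side opposite that literal, and place all other gates on the right. Whenever a gate occurs in an input of a gate on the same side, replace that occurrence by a *copy*, which is a one-input gate on the other side. Exclusivity and (N) are preserved.

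Give each unit one more right variable $z$. To the writer $g$ of a literal $\lambda$ attach a variable $\omega$ and a term as follows:

$$\begin{aligned}
\lambda\text{ left:}&\quad \omega:=g, &&\text{term }-2\beta\,\omega\lambda;\\
\lambda\text{ right:}&\quad \omega\text{ a new left variable}, &&\text{term }2\beta\,\omega(2-3g-\lambda).
\end{aligned}\tag{8}$$

Let $G$ be the total number of variables in all units, and set

$$\eta=\frac1{4LG},\quad \eta'=\frac{\eta\varepsilon}{2G},\quad \theta=\frac{6\beta}{\varepsilon},\quad C=\nu\theta+1,\quad \Lambda=4C.$$

A right gate has weight $w_g=2^i\Lambda$ if it is the output for the digit $2^i$. It has weight $\theta$ if it is a writer, and weight $\eta$ otherwise. For any gate $g$, let $F_g$ be the sum of $1-I$ over its inputs $I$. Define $P$ to be $P_0$, plus the terms (8), plus the following expression for each unit, where $p$ is its phase:

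$$\Big(\eta z+\sum_{g\text{ right}}w_gg\Big)\ell_p+\eta'(1-2z)\sum_{g\text{ left}}g+\sum_gK_g\,gF_g. \tag{9}$$

Choose the constants $K_g$ from the last gate to the first. Take $K_g$ to be $4\beta G$ plus eight times the sum of the absolute coefficients of the affine function $\partial_g(P-K_g\,gF_g)$. Only constants of later gates enter this function.

Every product in $P$ joins a left variable to a right one. Thus, after padding with unused variables, minimizing $P$ on the box is an instance of (1). Its coefficients have polynomial length, and it can be constructed in polynomial time.

For the rest of this section, fix a stationary point. By (2) and (8), every writer satisfies

$$\omega\le3g,\qquad g=1\Rightarrow\omega=1. \tag{10}$$

The term (8) contributes between $-6\beta$ and $0$ to $\partial_gP$.

**Lemma 4.2** *Behavior of a Unit.* The following hold for every unit, where $p$ is its phase.

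(i) Every $F_g$ is nonnegative. A positive gate is true, and each of its inputs is at least $7/8$.

(ii) If $p$ is not open, all variables of the unit vanish.

(iii) If an output is positive, then $b$ fits a step served by the unit, and all positive outputs of the unit belong to that step.

(iv) If $b$ fits a step served by the unit and $\ell_p<0$, then all outputs belonging to that step equal $1$.

**Proof** (i) Use induction along the network. Earlier positive gates are true, so by exclusivity each sum among the inputs of $g$ has at most one positive member. Thus all inputs are at most $1$, and $F_g\ge0$. If $F_g>1/8$, the choice of $K_g$ gives $\partial_gP>0$, so $g=0$. A positive gate therefore has all inputs at least $7/8$, and these inputs are true.

(ii) We have $\partial_zP\ge\eta\ell_p-2\eta'G>0$, so $z=0$. Suppose all gates after $g$ vanish. Then $\partial_gP$ is at least $\eta'$ for a left gate, at least $\theta\ell_p-6\beta$ for a writer, and at least $w_g\ell_p$ for any other right gate. Each bound is positive, so $g=0$. Backward induction and (10) finish the argument.

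(iii) By (i), the acceptance gate is positive and true. Choose a key string consistent with the true literals. Since the acceptance gate is true, this string names a step $\sigma$ served by the unit. Let $\lambda$ be a literal kept by $\sigma$. The only possible true member of the corresponding acceptance input is the test $g$ of $\lambda$, or its copy. Thus $g\ge7/8$ and $\lambda\ge7/8$. By (i), no positive gate of any unit reads $1-\lambda$. Consequently

$$\partial_\lambda P\le-\tfrac78K_g+\beta+2\beta G<0,$$

and $\lambda=1$. So $b$ fits $\sigma$, and (N) gives the remaining assertion.

(iv) Here $\partial_zP<0$, so $z=1$. By (N), every literal read by a true gate equals $1$. Let $g$ be true, and suppose all earlier true gates equal $1$. Then $F_g=0$. The first or second term of (9) contributes a strictly negative amount to $\partial_gP$, and all other contributions are nonpositive. Hence $g=1$. Induction and (N) complete the proof. □

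Let $M_p\ge0$ be the value of the factor multiplying $\ell_p$ in (9), summed over both units when $p=1$. It is zero unless $p$ is open. Call $p$ *engaged* if a unit of phase $p$ has a positive output. An engaged phase is open. The vector $b$ fits at most one step of each phase, and each step is served by one unit. Writing $s$ for the serial number of the fitted step, Lemma 4.2 gives

$$\begin{aligned}
M_p&\le1/(4L)&&\text{if $p$ is not engaged},\\
M_p&\le\Lambda s+C&&\text{if $p$ is engaged},\\
M_p&\ge\Lambda s&&\text{if $b$ fits a step of phase $p$ and $\ell_p<0$}.
\end{aligned}\tag{11}$$

No gate reads a clock bit. If $p$ is open, then (7) and Lemma 4.1 therefore give

$$\partial_{\xi_p}P=\partial_{\xi_p}P_0+(1+4\varepsilon)M_{p-1}-M_p-LM_{p+1}, \tag{12}$$

$$\partial_{\xi_{p+1}}P\ge\partial_{\xi_{p+1}}P_0-M_{p+1}, \tag{13}$$

$$\partial_{\xi_{p+j}}P\ge\partial_{\xi_{p+j}}P_0+LM_p\qquad(2\le j\le T-1). \tag{14}$$

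For (13) and (14), note that $\ell_q$ increases with each of $\xi_{q+1},\dots,\xi_{q+T}$.

**Lemma 4.3** *Derivative in a Changing Bit.* Let $p$ be open, let $b$ fit a step $\sigma$ of phase $p$, and let $\sigma$ make $\lambda$. Let $\omega$ be attached to the writer of $\lambda$ in phase $p$. Then

$$\partial_\lambda P=\partial_\lambda P_0-2\beta\omega+a_--a_+, \tag{15}$$

where $a_\pm\ge0$, and $a_\pm=0$ unless $p\pm1$ is open.

**Proof** Only units of phases $p-1,p,p+1$ can have nonzero variables. By Lemma 3.2(iii),(iv), these units are regular, and their keys name $\sigma$ and its two neighbors. The preceding step keeps $1-\lambda$, the following step keeps $\lambda$, and $\sigma$ keeps neither. By (N) and Lemma 4.2(i), a positive gate that reads this bit reads $1-\lambda$ in phase $p-1$ or $\lambda$ in phase $p+1$. These gates give $a_-$ and $-a_+$. For the same reason, no other writer of this bit is positive. □

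We can now locate the stationary points.

**Theorem 4.4** *Extraction of an End.* At every stationary point of $P$ on the box, one of the registers $X^0,X^1$ is a 0–1 vector that is an end.

**Proof** Suppose not. Then every step that $b$ fits has a following step, and it has a preceding step unless it is $\sigma_1$. We distinguish three cases.

*Case 1: some $M_p\ge1/4$.* By Lemma 4.1 we can choose such a $p$ with $M_{p+1}<1/4$. It is engaged, so $b$ fits a step $\sigma$ of phase $p$, with serial number $s$.

Since $LM_p>\beta$, (14) gives $\Delta_p=0$. Lemma 3.2(i), (6) and (13) give $\xi_{p+1}=0$. Thus $\ell_p<0$ and $M_p\ge\Lambda s$. By Lemma 3.2(iii) and (11), $M_{p-1}\le\Lambda(s-1)+C$. Since $4\varepsilon s\le1/4$, (12) yields

$$\partial_{\xi_p}P\le\beta+(1+4\varepsilon)\big(\Lambda(s-1)+C\big)-\Lambda s\le\beta-C<0.$$

So $\xi_p=1$, and (7) gives $\ell_{p-1}=2\varepsilon$ and $\ell_{p+1}=-2\varepsilon$. In particular, $p-1$ is not open.

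For each literal $\lambda$ made by $\sigma$, Lemma 4.2(iv) and (10) give $\omega=1$. Then (15) gives $\partial_\lambda P\le-\beta$, so $\lambda=1$. Hence $b$ is the data vector after $\sigma$, and it fits the following step. By (11), $M_{p+1}\ge\Lambda$, contrary to the choice of $p$.

*Case 2: every $M_p<1/4$, and some phase is engaged.* Choose $p$ engaged with $p+1$ not engaged. Let $\sigma$ be the step of phase $p$ that $b$ fits. By Lemma 3.2(i), (6) and (11), the right sides of (12) and (13) are positive. So $\xi_p=\xi_{p+1}=0$.

As $p$ is open, $L\Delta_p\le3\varepsilon$. Also $\Delta_{p-1}\le\Delta_p$, and therefore

$$\ell_{p-1}\le3\varepsilon-\tfrac34-2\varepsilon<0.$$

Thus $p-1$ is open and $p+1$ is not. For each literal $\lambda$ made by $\sigma$, with writer $g$, (10) gives

$$2\beta\omega\le6\beta g\le\varepsilon M_p<1.$$

By (15) and Lemma 3.2(ii), $\partial_\lambda P>0$, so $\lambda=0$. Hence $b$ is the data vector before $\sigma$.

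If $\sigma\ne\sigma_1$, then $b$ fits the preceding step, and (11) gives the contradiction $M_{p-1}\ge\Lambda$. If $\sigma=\sigma_1$, then $b=b^0$ and $\partial_{c_j}P_0\ge1$ for all $j$. Now (14) gives $\Delta_1=0$. So $\ell_1<0$ and $M_1\ge\Lambda$, again a contradiction.

*Case 3: no phase is engaged.* All the variables $\omega$ vanish. By Lemma 4.1 and (11), the units contribute at most $1/2$ in absolute value to the derivative in any clock bit.

Suppose a regular unit of phase $p$ has a positive gate. Tracing inputs backward with Lemma 4.2(i) shows that its root is positive, so $\chi_{p-1}\ge7/8$. Then (6) gives $\partial_{\xi_{p-1}}P>0$, so $\xi_{p-1}=0$. But $p$ is open, and this contradicts Lemma 4.1.

Thus only the special unit can have positive gates, and these read only literals equal to $1$ in $b^0$. We claim that $b=b^0$ and $c=0$, by downward induction on rank. Suppose all higher ranks have the claimed values. Let $\lambda$ be a literal of the current rank that is claimed to be $1$. By (5), $\partial_\lambda P_0\le-1$. The other terms contribute at most $0$ for a data bit and at most $1/2$ for a clock bit. So $\lambda=1$, which proves the claim.

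Now $b$ fits $\sigma_1$ and $\ell_1=-2\varepsilon$. By Lemma 4.2(iv), phase $1$ is engaged, a contradiction. □

Given a stationary point, we find an end by testing the two registers. With Lemma 3.1, this proves Theorem 2.1.

## 5 Conclusion

First-order stationarity for a bilinear function on a box is CLS-complete. Unless every CLS problem is solvable in polynomial time, no method can improve the finite termination result of [14] to a polynomial time bound, even for the parametric misclassification program. This includes interior point and homotopy methods that may stop at saddle points.

Large coefficients are essential to the hardness of (1). If the coefficients are integers of polynomial magnitude, improving changes of one coordinate reach a stationary vertex in polynomially many steps. Our construction also has variables that occur in many products. Whether (1) remains CLS-complete when each row and column of $Q$ has a bounded number of nonzero entries is left open.

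## References

[1] Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. In *Proceedings of STOC*, 2021.

[2] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17:525–532, 1973.

[3] Y. Cai and C. Daskalakis. On minmax theorems for multiplayer games. In *Proceedings of SODA*, 2011.

[4] C. Daskalakis and C. Papadimitriou. Continuous local search. In *Proceedings of SODA*, 2011.

[5] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39:2531–2597, 2010.

[6] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 70(1), 2023.

[7] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *Proceedings of STOC*, 2024.

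[8] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *Journal of Computer and System Sciences*, 114:1–35, 2020.

[9] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Further collapses in TFNP. In *Proceedings of the Computational Complexity Conference*, 2022.

[10] A. Haken and M. Luby. Steepest descent can take exponential time for symmetric connection networks. *Complex Systems*, 2:191–196, 1988.

[11] A. Hollender, G. Maystre, and S. G. Nagarajan. The complexity of two-team polymatrix games with independent adversaries. In *Proceedings of ICLR*, 2025.

[12] P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SIAM Journal on Computing*, 49:1128–1172, 2020.

[13] A. Kontogiannis, I. Panageas, and V. Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.

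[14] O. L. Mangasarian. Misclassification minimization. Computer Sciences Technical Report 1186, University of Wisconsin, 1993. Also *Journal of Global Optimization*, 5:309–323, 1994.

[15] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20:56–87, 1991.
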